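# A Near-Optimal First-Order Method for Solving KKT Systems of Stable Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many derivative evaluations a deterministic method needs in high dimension to solve the KKT system of a stable smooth program. Stability means that every perturbation of the system of size at most $R$ has a unique solution, that this solution is Lipschitz in the perturbation, and that it gives a local minimizer. Convexity, strict complementarity and second derivatives are not assumed. Let $\kappa$ be the condition number. Given the problem constants and a starting residual at most $R/2$, our method reaches residual $\epsilon$ with $\tilde O(\kappa^{2/3}+\kappa^{1/2}\log(R/\epsilon))$ evaluations of the first derivatives. If the constraint Jacobian is available only through gradients of the Lagrangian, it needs $\tilde O(\kappa^{7/6}+\kappa\log(R/\epsilon))$ evaluations. We prove that no deterministic method improves the exponent $2/3$ or $7/6$. The first lower bound holds even for methods that use Hessians.

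**Key Words** KKT system, strong regularity, augmented Lagrangian, accelerated gradient method, evaluation complexity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $C$ be a closed convex set with a computable projection $\Pi_C$. We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\in C. \tag{1.1}$$

It covers equality, inequality and conic constraints, and also unconstrained problems ($c\equiv0$, $C=\mathbb R$). With the Lagrangian $l(x,\lambda)=f(x)+\lambda^Tc(x)$ and the normal cone $N_C$, its KKT system perturbed by $w=(p,q)$ is

$$\nabla_xl(x,\lambda)=\nabla f(x)+\nabla c(x)\lambda=p,\qquad \lambda\in N_C(c(x)+q). \tag{1.2}$$

We call $z=(x,\lambda)$ an *$\epsilon$-KKT point* if it solves (1.2) for some $\|w\|\le\epsilon$.

Li, Yamashita and Fukushima [7] showed that KKT systems of nonconvex programs can be solved from first derivatives, with subproblems that are always consistent and with no hypothesis on the matrices generated. They work on a bounded level set of the KKT residual. Their regularity comes from linear independence of the constraint gradients and positive curvature on the tangent space. Their results are asymptotic. We ask how much work is necessary and sufficient to cross such a level set, under the following quantitative counterpart of their hypotheses.

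**Assumption A** There are constants $L,\mu,R>0$, with $\kappa=L/\mu\ge2$, for which the following hold.

(i) For each $\|w\|\le R$, system (1.2) has exactly one solution $z(w)=(x(w),\lambda(w))$. The map $z(\cdot)$ is $(1/\mu)$-Lipschitz. The point $x(w)$ is a local minimizer of $f(x)-p^Tx$ subject to $c(x)+q\in C$.

(ii) $\|\nabla c(x)\|\le L$ for all $x$, and $\nabla_xl(\cdot,\lambda)$ is $L$-Lipschitz whenever $\|\lambda-\lambda(0)\|\le R/\mu$.

Part (i) is Robinson's strong regularity [10] at a minimizer, with an explicit radius. Remark 4.1 gives a localized version.

We count two kinds of evaluations. A *Jacobian evaluation* returns $f(x)$, $c(x)$, $\nabla f(x)$ and the matrix $\nabla c(x)$, as in [7]. A *Lagrangian evaluation* returns one product $\nabla c(x)\lambda$ in place of the matrix. Under Assumption A and from a starting residual at most $R/2$, we obtain the following deterministic bounds. The symbol $\tilde O$ hides a factor $\log^3\kappa$.

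| Evaluation | Sufficient for residual $\epsilon$ (Theorem 4.1) | Necessary for residual $R/8$ (Theorem 5.1) |
|---|---|---|
| Jacobian | $\tilde O(\kappa^{2/3}+\kappa^{1/2}\log(R/\epsilon))$ | $\Omega(\kappa^{2/3})$ |
| Lagrangian | $\tilde O(\kappa^{7/6}+\kappa\log(R/\epsilon))$ | $\Omega(\kappa^{7/6})$ |

The upper bounds do not depend on $n$ or $m$. The dimensions of the hard problems grow with $\kappa$. The coefficients of $\log(R/\epsilon)$ are the familiar optimal ones for convex problems [8, 12]. Giving up convexity therefore costs a factor $\kappa^{1/6}$. This cost is unavoidable, but it is paid only in the initial phase.

We now compare with earlier work.

- Gradient descent on the squared residual has a bound of order at least $\kappa^2\log(1/\epsilon)$ and requires a Lipschitz Hessian [1].
- Su, Zhang and Zhao [14] obtain dimension-free bounds without Hessian continuity for stationary points of any index. They assume uniform nondegeneracy on the whole space, whereas we assume regularity only where the residual is small, but treat only minimizers.
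- Yudin and Gasnikov [16] give matching bounds for Gauss–Newton methods on general nonlinear systems.
- Closest to our construction is Rockafellar's discovery [11] that second-order sufficiency hides a local convexity in the augmented Lagrangian.

The last of these permits acceleration very near the solution. It does not permit standard acceleration across the level set, because extrapolated points may leave that set, and derivatives taken there may mislead. This is the difficulty we quantify. To our knowledge, neither the upper nor the lower bounds were known.

Several tools are borrowed. Our potential function adapts the primal-dual view of acceleration due to Lan and Zhou [6]. The hard problems use staggered constraints in the style of Nemirovsky [8] and a delay along a path as in [13]. The exponent $2/3$ also occurs, in a different model, for convex minimization with a ball oracle [4].

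Section 2 reduces (1.2) to the minimization of a convex function whose gradient is available only where it is small. Section 3 presents the algorithm. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses their limitations.

## 2. Penalty Function and Its Properties

Measure $x$ and $\lambda$ in units of $R/L$, and replace $f,c,C$ by $Lf/R^2$, $c/R$, $C/R$. We may then assume $L=R=1$ and $\mu=1/\kappa$, and we do so until Theorem 4.1. The symbol $\Delta$ denotes the difference between two values of a quantity.

**Lemma 2.1** *Under Assumption A, any two perturbations in the open unit ball satisfy*

$$\Delta p^T\Delta x+\Delta q^T\Delta\lambda\ge-\kappa\|\Delta q\|^2. \tag{2.1}$$

**Proof** Put $V(w)=f(x(w))-p^Tx(w)$. Along a segment $w(t)$, the curve $y(t)=c(x(t))+q(t)$ is Lipschitz and lies in $C$. Since $\lambda(t)\in N_C(y(t))$, we have $\lambda^T\dot y=0$ almost everywhere. By (1.2),

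$$\dot V=-\lambda^T\nabla c(x)^T\dot x-x^T\dot p=\lambda^T\dot q-x^T\dot p .$$

Hence $\nabla V=(-x,\lambda)$.

Now fix $q$, and let $p(t)=p+td$ and $\sigma(t)=d^Tx(t)=-\dot V(t)$. For $t'$ near $t$, the point $x(t')$ is feasible for the problem that $x(t)$ locally minimizes. Therefore

$$0\le f(x(t'))-p(t)^Tx(t')-V(t)=\int_t^{t'}(\sigma(t')-\sigma(s))\,ds .$$

It follows that $\dot\sigma\ge0$ almost everywhere, so $V$ is concave in $p$.

Since $\lambda(\cdot)$ is $\kappa$-Lipschitz, $V+\frac\kappa2\|q\|^2$ is convex in $q$. Thus $w\mapsto(x,\lambda+\kappa q)$ is monotone on every small product of balls. Subdividing a segment gives (2.1). □

Suppose that we know $w_0=(p_0,q_0)$ and $z(w_0)=(x_0,\lambda_0)$, where $\|w_0\|\le\delta\le1/400$. Choose a unit vector $e$ with $q_0=\|q_0\|e$. We add a scalar variable $s$, which lets the initial infeasibility be removed gradually. For $\xi=(x,s)$, define

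$$U(\xi)=c(x)+\frac{se}{\kappa}+\frac{\lambda_0}{8\kappa},\qquad h(U)=4\kappa\,\mathrm{dist}(U,C)^2,$$

$$P(\xi)=f(x)+h(U(\xi))+\frac{4s^2-s\,e^T\lambda_0}{\kappa},$$

$$\Lambda(\xi)=\nabla h(U(\xi))=8\kappa\big(U(\xi)-\Pi_CU(\xi)\big),\qquad Q(\xi)=\frac{se}{\kappa}-\frac{\Lambda(\xi)-\lambda_0}{8\kappa}.$$

Then

$$\nabla P(\xi)=\Big(\nabla_xl(x,\Lambda(\xi)),\ \frac{8s+e^T(\Lambda(\xi)-\lambda_0)}{\kappa}\Big). \tag{2.2}$$

The characterization of the projection gives

$$\lambda=\Lambda(\xi)\iff\lambda\in N_C\Big(c(x)+\frac{se}{\kappa}-\frac{\lambda-\lambda_0}{8\kappa}\Big). \tag{2.3}$$

In particular, $(x,\Lambda(\xi))$ always solves (1.2) with $w=(\nabla_xP(\xi),Q(\xi))$.

The function $P$ need not be convex. The next lemma shows that its small gradients are nevertheless those of a convex function.

**Lemma 2.2** *Under Assumption A, there is a convex function $\psi$ on the ball $\|v\|\le1/2$ whose gradient $X$ is $2\kappa$-Lipschitz and has the following properties.*

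*(i) At $\xi=X(v)$ we have $\nabla P(\xi)=v$, $\|Q(\xi)\|\le1/4$ and $\|\Lambda(\xi)-\lambda(0)\|\le0.56\kappa$.*

*(ii) If $\|\nabla P(\xi)\|\le1/2$ and $\|Q(\xi)\|\le1/2$, then $\xi=X(\nabla P(\xi))$.*

*(iii) If $\xi=X(v)$ and $\|v\|\le\delta/10$, then $(x,\Lambda(\xi))$ is a $(\delta/2)$-KKT point.*

**Proof** Write $v=(p,\pi)$ and consider the equation

$$q=\frac\pi8e-\frac1{8\kappa}(I+ee^T)(\lambda(p,q)-\lambda_0). \tag{2.4}$$

Its right-hand side is $\frac14$-Lipschitz in $(p,q)$. For $\|q\|\le1/2$, its norm is at most $1/16+0.71/4<1/4$. So (2.4) has exactly one solution with $\|q\|\le1/2$. This solution satisfies $\|q\|\le1/4$, whence $\|(p,q)\|\le0.56$.

Set $X(v)=(x(p,q),s)$, where $8s=\kappa\pi-e^T(\lambda(p,q)-\lambda_0)$. Then (2.2) and (2.3) give (i).

Under the hypothesis of (ii), uniqueness in Assumption A gives $(x,\Lambda)=z(\nabla_xP,Q)$. Hence $Q(\xi)$ solves (2.4) with $v=\nabla P(\xi)$, which proves (ii).

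For (iii), equation (2.4) yields $\|q\|\le|\pi|/6+\|p\|/3+\delta/3\le0.39\delta$. Thus $\|(p,q)\|\le\delta/2$.

In the same way, $\|\Delta q\|\le|\Delta\pi|/6+\|\Delta p\|/3\le\|\Delta v\|/2$. It follows that $\|\Delta z\|\le1.12\kappa\|\Delta v\|$ and $\|\Delta X\|\le2\kappa\|\Delta v\|$.

Finally, $\kappa\Delta q=\Delta s\,e-\Delta\lambda/8$ and $\kappa\Delta\pi=8\Delta s+e^T\Delta\lambda$. Substitution in (2.1) gives

$$\kappa\,\Delta v^T\Delta X\ge8(\Delta s)^2+\tfrac18\|\Delta\lambda\|^2-\|\Delta s\,e-\tfrac18\Delta\lambda\|^2\ge0 .$$

Differentiation along segments shows that $\psi(v)=v^TX(v)-P(X(v))$ has gradient $X$. Hence $\psi$ is convex. □

With $\gamma=1/100$, define

$$\varphi(y)=\max_{\|v\|\le1/2}\Big\{v^Ty-\psi(v)-\frac\gamma2\|v\|^2\Big\},\qquad \Phi(y)=\frac{16}\gamma\,\varphi\Big(\frac{\gamma y}4\Big).$$

Both functions are convex on $\mathbb R^{n+1}$, and $\nabla\Phi(y)=4\nabla\varphi(\gamma y/4)$ is $1$-Lipschitz. The optimality condition for the maximum gives

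$$\nabla\varphi(X(v)+\gamma v)=v\qquad(\|v\|\le1/2). \tag{2.5}$$

Conversely, if $v=\nabla\varphi(y)$ and $\|v\|<1/2$, then $y=X(v)+\gamma v$.

**Lemma 2.3** *Let Assumption A hold and let $0<\omega\le1/2$. There is a procedure $G(y)$ that either fails or returns a vector within $\omega$ of $\nabla\Phi(y)$. It does not fail when $\|\nabla\Phi(y)\|\le1$. When it succeeds, it also provides $X(G(y)/4)$. One call costs $O(\log(\kappa/\omega))$ Jacobian evaluations or $O(\sqrt\kappa\log(\kappa/\omega))$ Lagrangian evaluations.*

**Proof** Put $y'=\gamma y/4$. The procedure runs a fixed number of iterations, described below, on the problem

$$\min\ \Theta(\xi)=P(\xi)+\frac1{2\gamma}\|\xi-y'\|^2\quad\text{s.t.}\quad\xi\in D=\{\xi:\|\xi-y'\|\le\gamma\}.$$

Let $\xi$ be the result and let $v=\nabla P(\xi)$. The procedure returns $4v$ if

$$\|v\|\le\tfrac12,\qquad\|Q(\xi)\|\le\tfrac12,\qquad\|\xi+\gamma v-y'\|\le\tfrac14\gamma\omega, \tag{2.6}$$

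and fails otherwise. If (2.6) holds, then $\xi=X(v)$ by Lemma 2.2(ii), and (2.5) gives the stated accuracy.

Suppose now that $\|\nabla\Phi(y)\|\le1$, and let $\bar\xi=X(\nabla\varphi(y'))$. Then $\|\bar\xi-y'\|\le\gamma/4$ and $\nabla\Theta(\bar\xi)=0$. For $\xi'\in D$, let $\Theta_{\xi'}$ be obtained from $\Theta$ by linearizing $f$ and $c$ at $x'$. This model is $100$-strongly convex.

For $\xi\in D$, both $U(\xi)$ and its linearization lie within $5\gamma$ of $U(\bar\xi)$. Since $\nabla h$ is $8\kappa$-Lipschitz, its values on the segment between them lie within $0.96\kappa$ of $\lambda(0)$. By the mean value theorem, $\Theta(\xi)-\Theta_{\xi'}(\xi)$ is the linearization error of $l(\cdot,\lambda)$ for one such value $\lambda$. Thus

$$|\Theta(\xi)-\Theta_{\xi'}(\xi)|\le\tfrac12\|\xi-\xi'\|^2\qquad(\xi,\xi'\in D). \tag{2.7}$$

Consequently $\Theta$ is $99$-strongly convex on $D$, and $\bar\xi$ minimizes it there. By (2.2), $\nabla P$ is $O(\kappa)$-Lipschitz on $D$, while $Q$ is $O(1)$-Lipschitz. So (2.6) holds once $\|\xi-\bar\xi\|$ is below a small absolute multiple of $\omega/\kappa$.

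With Jacobian evaluations we use the prox-linear iteration [5], in which $\xi^+$ minimizes $\Theta_\xi$ over $D$. Put $d=\|\xi-\bar\xi\|$ and $d_+=\|\xi^+-\bar\xi\|$. Strong convexity and (2.7) give $50d_+^2\le\frac12d^2+\frac12(d+d_+)^2$. Hence $d_+\le d/5$.

With Lagrangian evaluations we use the accelerated method of Auslender and Teboulle [2]; see also [15]. For a convex function with $\ell$-Lipschitz gradient on $D$, it evaluates gradients only in $D$ and has objective error $O(\ell d^2/j^2)$ after $j$ steps. Restarting it therefore halves $d$ every $O(\sqrt\kappa)$ steps. Each gradient of $P$ costs two Lagrangian evaluations. □

The point $\xi_0=(x_0,\kappa\|q_0\|)$ satisfies $\Lambda(\xi_0)=\lambda_0$ by (2.3). Hence $\xi_0=X(v_0)$ with $v_0=(p_0,8\|q_0\|)$. Put

$$a_0=4(\xi_0+\gamma v_0)/\gamma,\qquad b=32\delta .$$

Since $X(0)$ minimizes $\varphi$, convexity gives $\varphi(\xi_0+\gamma v_0)-\min\varphi\le(2\kappa+\gamma)\|v_0\|^2$. Therefore

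$$\|\nabla\Phi(a_0)\|\le b\le0.08,\qquad\Phi(a_0)-\min\Phi\le201\kappa b^2 . \tag{2.8}$$

## 3. Algorithm

We apply the proximal point method to $\Phi$ and compute each proximal point by an accelerated iteration. When an extrapolation produces too large a gradient, we shorten it and keep the accumulated momentum. Each shortened step will lower a potential by a fixed amount. The initial potentials of successive proximal problems will telescope, so such steps are rare.

Assume $\kappa^{-1/4}\le400\delta\le1$. For a sufficiently small absolute constant $c_0>0$, set

$$\tau=\frac{201\kappa^{2/3}}{(400\delta)^{4/3}},\qquad\theta=\frac1{\sqrt{2\tau}},\qquad\omega=\frac{c_0}{\kappa^{6}},$$

$$M=\Big\lceil\frac2\theta\log\frac1\omega\Big\rceil,\qquad K=\Big\lceil\frac{200^2\cdot201\kappa}{\tau}\Big\rceil .$$

Note that $201\le\tau\le201\kappa$ and $\theta\le1/20$.

**Algorithm 1**

**Step 0.** Take $a_0$ as in Section 2 and set $k:=0$.

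**Step 1.** Set $y:=a_k$ and $u:=G(a_k)$.

**Step 2.** Define
$$y(t)=\frac{y+t(a_k-\tau u)}{1+t}.$$
Call $t$ *acceptable* if $G(y(t))$ succeeds and $\|G(y(t))-u\|\le3/4$. If $\theta$ is acceptable, take $t=\theta$ (a *full step*). Otherwise bisect $[0,\theta]$, keeping the left endpoint zero or acceptable and the right endpoint unacceptable. Stop when the two corresponding points are within $1/10$ of each other, and let $t$ be the left endpoint (a *short step*).

**Step 3.** With $g=G(y(t))$, replace $(y,u)$ by
$$y^+=y(t)-(g-u),\qquad u^+=\frac{u+tg}{1+t}. \tag{3.1}$$

**Step 4.** If fewer than $M$ full steps have been taken since Step 1, go to Step 2.

**Step 5.** Set $a_{k+1}:=a_k-\tau u$ and $k:=k+1$. If $k<K$, go to Step 1.

**Step 6.** Compute $\xi=(x,s)=X(G(a_K)/4)$ and return $(x,\Lambda(\xi))$.

For the analysis, let $\bar a_k$ minimize $\Phi+\|\cdot-a_k\|^2/(2\tau)$. Write $g_k=\nabla\Phi(a_k)$ and $\bar g_k=\nabla\Phi(\bar a_k)$, so that $\bar a_k=a_k-\tau\bar g_k$. Define

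$$B(y)=\Phi(y)-\Phi(\bar a_k)-\bar g_k^T(y-\bar a_k),\qquad E(y,u)=B(y)+\frac\tau2\|u-\bar g_k\|^2 .$$

Convexity gives $0\le B(a_k)\le\tau(g_k-\bar g_k)^T\bar g_k$. Hence

$$0\le E(a_k,g_k)\le\frac\tau2\big(\|g_k\|^2-\|\bar g_k\|^2\big). \tag{3.2}$$

**Proposition 3.1** *Let $t\in[0,\theta]$, and let (3.1) be computed with the exact gradient $g=\nabla\Phi(y(t))$. Then*

$$(1+t)E(y^+,u^+)\le E(y,u)+\|u-\bar g_k\|^2-\tfrac14\|g-\bar g_k\|^2 \tag{3.3}$$

*and*

$$\|\nabla\Phi(y^+)-u^+\|\le\|g-u\|. \tag{3.4}$$

**Proof** Put $r=g-\bar g_k=\nabla B(y(t))$ and $d=u-\bar g_k$. We have $y(t)-y=t(\bar a_k-y(t)-\tau d)$. Convexity of $B$, used twice, gives

$$B(y(t))\le B(y)+r^T(y(t)-y)\le B(y)-tB(y(t))-t\tau r^Td .$$

Since $\nabla B$ is $1$-Lipschitz and $y^+=y(t)-(r-d)$,

$$B(y^+)\le B(y(t))+\tfrac12\|d\|^2-\tfrac12\|r\|^2 .$$

Since $t^2\tau\le1/2$,

$$(1+t)\frac\tau2\|u^+-\bar g_k\|^2\le\frac\tau2\|d+tr\|^2\le\frac\tau2\|d\|^2+t\tau r^Td+\tfrac14\|r\|^2 .$$

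These three inequalities and $t\le1$ give (3.3).

By cocoercivity, $\|g-\nabla\Phi(y^+)\|^2\le(g-\nabla\Phi(y^+))^T(g-u)$. This says that $\nabla\Phi(y^+)$ lies in the ball with diameter $[u,g]$. So does $u^+$, which proves (3.4). □

**Proposition 3.2** *Suppose that $\|g_k\|\le0.09$. Then Steps 1–5 are well defined and take at most $20\tau(\|g_k\|^2-\|\bar g_k\|^2)+1$ short steps. Moreover,*

$$\|a_{k+1}-\bar a_k\|\le\zeta:=\tau\sqrt{6\omega/\theta},$$

*and each execution of Step 2 calls $G$ at most $O(\log\kappa)$ times.*

**Proof** The error in $G$ moves each of $y^+$ and $u^+$ by at most $\omega$. Since $\|\nabla B\|^2\le2B$, the function $\sqrt{2B}$ is $1$-Lipschitz. So the error changes $\sqrt E$ by at most $\sqrt\tau\,\omega$. If the exact value of $E$ is at most $\tau/200$, the error therefore adds at most $\tau\omega$ to it. The same holds in Step 1.

We claim that, after $j$ steps,

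$$E\le\tau/200,\qquad\|\nabla\Phi(y)-u\|\le\tfrac34+(2j+1)\omega,\qquad j\le M+\tau+1. \tag{3.5}$$

For $j=0$ this follows from (3.2). Assume (3.5). Then $\|u-\bar g_k\|\le0.1$ and $\|u\|\le0.19$. For small $c_0$ we get $\|\nabla\Phi(y)\|\le1$, so Step 3 is defined even if $t=0$. The second inequality in (3.5) is preserved by (3.4).

For a full step, use $\|u-\bar g_k\|^2\le4\theta^2E$ in (3.3). This gives

$$E^+\le\frac{1+4\theta^2}{1+\theta}E+\tau\omega\le\Big(1-\frac\theta2\Big)E+\tau\omega. \tag{3.6}$$

For a short step, the gradient at the unacceptable endpoint is at distance at least $3/4-\omega$ from $u$. This includes the case where $G$ fails, since the gradient then has norm greater than one. It follows that

$$\|\nabla\Phi(y(t))-\bar g_k\|\ge\tfrac34-\omega-0.1-0.1\ge\tfrac12 .$$

By (3.3),

$$E^+\le E+\tfrac1{100}-\tfrac1{16}+\tau\omega\le E-\tfrac1{40}. \tag{3.7}$$

Both kinds of step preserve $E\le\tau/200$. By (3.2), (3.6) and (3.7), the number of short steps never exceeds

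$$20\tau(\|g_k\|^2-\|\bar g_k\|^2)+40(M+1)\tau\omega .$$

The last term is at most one for small $c_0$. This proves the stated count and completes the induction.

After $M$ full steps, (3.6) and (3.7) give $E\le3\tau\omega/\theta$. Hence $\|a_{k+1}-\bar a_k\|=\tau\|u-\bar g_k\|\le\zeta$.

Finally, (3.1) gives $\|y-a_k\|\le\tau+j=O(\kappa)$. The bisection therefore ends after $O(\log\kappa)$ trials. □

## 4. Convergence and Complexity

**Lemma 4.1** *Let Assumption A hold with $L=R=1$, and let $\kappa^{-1/4}\le400\delta\le1$. Started from a $\delta$-KKT point, Algorithm 1 returns a $(\delta/2)$-KKT point. It calls $G$ at most $O((\kappa\delta)^{2/3}\log^2\kappa)$ times.*

**Proof** We have $\zeta=O(\sqrt{c_0}\,\kappa^{-7/4})$, $K\tau=O(\kappa)$ and $b\ge0.08\kappa^{-1/4}$. For small $c_0$ it follows that

$$K\tau\zeta\le1,\qquad K\zeta+\sqrt\zeta\le b/200 .$$

By (2.8), (3.2), Proposition 3.2 and induction,

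$$\|g_{k+1}\|\le\|\bar g_k\|+\zeta\le\|g_k\|+\zeta\le b+K\zeta\le0.09. \tag{4.1}$$

So Proposition 3.2 applies for every $k<K$. We also have

$$\Phi(a_{k+1})\le\Phi(\bar a_k)+\zeta\le\Phi(a_k)-\tau\|\bar g_k\|^2+\zeta .$$

Summing and using (2.8), we find an index $k$ with $\|\bar g_k\|^2\le(b/200)^2+\zeta$. Then (4.1) gives $\|g_K\|\le b/100$. Hence $\|G(a_K)/4\|\le\delta/10$, and Lemma 2.2(iii) proves the first assertion.

There are $KM=O(\kappa\tau^{-1/2}\log\kappa)$ full steps. Since $\|g_{k+1}\|^2\le\|\bar g_k\|^2+\zeta$, the bounds on the short steps telescope. Their total is at most

$$20\tau b^2+20K\tau\zeta+K .$$

By the choice of $\tau$, both $\kappa\tau^{-1/2}$ and $\tau b^2$ are $O((\kappa\delta)^{2/3})$. Each step makes $O(\log\kappa)$ calls. □

**Theorem 4.1** *Let Assumption A hold. Suppose that $L$, $\mu$, $R$ and a pair $(w_0,z(w_0))$ with $\|w_0\|\le R/2$ are given. For $0<\epsilon\le R/2$, repeated use of Algorithm 1 produces an $\epsilon$-KKT point, which lies within $\epsilon/\mu$ of $z(0)$, with*

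$$O\Big(\big(\kappa^{2/3}+\kappa^{1/2}\log\tfrac R\epsilon\big)\log^3\kappa\Big)$$

*Jacobian evaluations, or alternatively with*

$$O\Big(\big(\kappa^{7/6}+\kappa\log\tfrac R\epsilon\big)\log^3\kappa\Big)$$

*Lagrangian evaluations. The implied constants are absolute.*

**Proof** Let $\bar w=(\bar p,\bar q)$ satisfy $\|\bar w\|\le R/2$. The problem with data $f(x)-\bar p^Tx$ and $c(x)+\bar q$ satisfies Assumption A with radius $R/2$. We apply Lemma 4.1, with $\delta=1/400$, to these problems for

$$\bar w=(1-j/800)w_0,\qquad j=1,\dots,800 .$$

Each run reduces the residual of its problem from at most $R/800$ to at most $R/1600$. Passing to the next problem adds at most $R/1600$. After $O(\kappa^{2/3}\log^2\kappa)$ calls of $G$ we therefore have an $(R/400)$-KKT point of (1.1).

Next put $\epsilon_j=2^{-j}R/400$. Assumption A remains valid with the smaller radius $R_j=\min\{R,400\kappa^{1/4}\epsilon_j\}$. With this radius,

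$$400\delta=400\epsilon_j/R_j=\max\{2^{-j},\kappa^{-1/4}\}.$$

By Lemma 4.1, passing from $\epsilon_j$ to $\epsilon_{j+1}$ takes $O((2^{-2j/3}\kappa^{2/3}+\kappa^{1/2})\log^2\kappa)$ calls. Summing over $j$ and applying Lemma 2.3 completes the proof. □

**Remark 4.1** In normalized units, all points passed to $G$ lie within $O(\kappa)$ of $a_0$. Any $\xi$ satisfying (2.6) then has $\|\Lambda(\xi)-\lambda_0\|=O(\kappa)$. So the proof uses smoothness and uniqueness only within an absolute multiple of $R/\mu$ from $z(0)$.

Consider a twice continuously differentiable nonlinear program and a KKT point at which the linear independence constraint qualification and the strong second-order sufficient condition hold. By [10], and because these conditions persist under small perturbations, the localized assumption holds for some $R>0$. Strict complementarity is not required.

## 5. Lower Bounds

**Theorem 5.1** *There are absolute constants $c_1,\kappa_1>0$ with the following property. Fix $L,\mu,R>0$ with $\kappa=L/\mu\ge\kappa_1$. Consider any deterministic method that finds an $(R/8)$-KKT point from the data in Theorem 4.1.*

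*(i) On some unconstrained problem satisfying Assumption A, the method needs at least $c_1\kappa^{2/3}$ Jacobian evaluations. This remains true if each evaluation also returns all higher derivatives that exist at the point.*

*(ii) If the method uses Lagrangian evaluations, it needs at least $c_1\kappa^{7/6}$ of them on some problem with linear equality constraints that satisfies Assumption A.*

*The dimensions of these problems depend only on $\kappa$.*

The problems contain about $\kappa^{2/3}$ obstacles, each invisible until its predecessor has been passed. In the constrained problem, passing one obstacle takes about $\kappa^{1/2}$ evaluations. Notation introduced in this section is local to it.

Choose a smooth nonincreasing function $\Gamma$ with $\Gamma=1$ on $(-\infty,0]$ and $\Gamma=0$ on $[1,\infty)$. Define $H(r,\eta,\alpha)=0$ for $r\le0$, and

$$H(r,\eta,\alpha)=\Gamma(\eta/r)\int_{-\infty}^{\alpha}(r-|s|)_+\,ds\qquad\text{for } r>0 .$$

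For $r>0$ this has the form $r^2\Gamma(\eta/r)S(\alpha/r)$, where $\Gamma'$ and $S'$ are Lipschitz with compact support. Hence $\nabla H$ is Lipschitz on $\mathbb R^3$. The definition also gives:

- **(H1)** $\partial_rH\ge0$ and $\partial_\eta H\le0$.
- **(H2)** $H=0$ on the open set where $r<0$ or $\eta>r$.
- **(H3)** $\frac12(r-\alpha)_+^2+H(r,\eta,\alpha)=r_+^2$ when $\eta\le0\le\alpha$.

Define further

$$Z(\alpha,\beta)=\tfrac12(\alpha-2\beta)_+^2-(\alpha-\beta)_+^2 .$$

This function is convex along the direction $(1,1)$, and

$$(\partial_\alpha+\partial_\beta)Z=-(\alpha-2\beta)_+,\qquad\partial_\beta Z(\alpha,0)=0. \tag{5.1}$$

For an integer $d\ge4$, let $N=d^4$, $J=d^3$ and $\nu=1/(200d^6)$. The variables are $x=(t,y_1,\dots,y_N)$, where $t$ is a scalar. With $r_i=t/\sqrt N-6i$, set

$$f_0(x)=\frac\nu2\|x\|^2-\frac t2+\sum_{i=1}^N\Big[\tfrac12(r_i-\alpha_i-1)_+^2+Z_i\Big],$$

$$f(x)=f_0(x)+\sum_{i=2}^NH_i,\qquad H_i=H(r_i,\,2\beta_{i-1}-2,\,\alpha_i+1).$$

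**Problem I.** Each $y_i$ is a scalar, $\alpha_i=\beta_i=y_i$ and $Z_i=0$. There are no constraints. We put $e=1$.

**Problem II.** Each $y_i$ lies in $\mathbb R^{3J}$. The numbers $\alpha_i$ and $\beta_i$ are $J^{-1/2}$ times the sums of its first $J$ and last $J$ entries, respectively, and $Z_i=Z(\alpha_i,\beta_i)$. The constraints, written $Ax=0$, are

$$y_{i,j+1}-y_{i,j}=0\qquad(1\le i\le N,\ 1\le j<3J).$$

We put $e=J^{-1/2}(1,\dots,1)^T\in\mathbb R^{3J}$.

The matrix $A$ has full row rank. Its singular values $2\sin(\pi j/(6J))$ lie in $[1/J,2]$. In both problems $\|e\|^2\le3$. Adding $e$ to $y_i$ preserves the constraints and increases $\alpha_i$ and $\beta_i$ by one.

The linear part of $x\mapsto(r_i,\alpha_i,\beta_i)_{i\le N}$ has norm at most $\sqrt2$. Hence Assumption A(ii) holds with an absolute constant $L_0$. Also, $z=0$ solves (1.2) with a perturbation of norm $1/2$.

**Lemma 5.1** *In both problems, for $\|w\|\le1$, system (1.2) has the same solutions for $f$ as for $f_0$, and $f=f_0$ near each of them. If such a solution has $y_N=0$, then $\|w\|>1/8$.*

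**Proof** Take a solution for either function. Write $p_t$ and $p_i$ for the components of $p$ belonging to $t$ and $y_i$. By (H1), the equation for $t$ gives $\nu t\le3/2$. Hence $\nu r_i\le3/32$.

Put $F_i=(r_i-\alpha_i-1)_+$. Put $F_i'=0$ in Problem I and $F_i'=(\alpha_i-2\beta_i)_+$ in Problem II. Write $y_i=\sigma_ie+y_i^\perp$ with $y_i^\perp\perp e$. The perturbed constraints give $\|y_i^\perp\|\le J$, so $\alpha_i$ and $\beta_i$ lie within $J$ of $\sigma_i$. Consequently $F_i+F_i'>0$ implies $\sigma_i\le(r_i)_++3J$.

Suppose that $H_i$ vanishes near $x$; for $i=1$ there is no such term. Multiply the equation for $y_i$ by $e^T$, which eliminates the multipliers. By (H1) and (5.1),

$$F_i+F_i'\le\nu\|e\|^2\sigma_i+\sqrt3\|p_i\| .$$

Therefore

$$F_i+F_i'\le3\nu\big((r_i)_++3J\big)+\sqrt3\|p_i\|<3. \tag{5.2}$$

If $r_{i+1}<0$, then $H_{i+1}$ vanishes near $x$. Otherwise (5.2) gives $\alpha_i>2$, so $\alpha_i-2\beta_i\le F_i'$ in both problems. Then $r_i-2\beta_i-1<3$, that is, $2\beta_i-2>r_{i+1}$. By (H2), $H_{i+1}$ again vanishes near $x$. Induction proves the first assertion.

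If $y_N=0$, then (5.2) gives $r_N<4$, so $t/\sqrt N\le7N$. The equation for $t$, (5.2) and the Cauchy–Schwarz inequality now give

$$\frac12=\nu t+\frac1{\sqrt N}\sum_iF_i-p_t\le28\nu N^{3/2}+9\nu J\sqrt N+2\|p\|\le\frac{37}{200}+2\|p\| .$$

Thus $\|p\|>1/8$. □

**Lemma 5.2** *Both problems satisfy Assumption A with $R=1$, $L=L_0$ and $1/\mu=O(d^6)$.*

**Proof** On each perturbed feasible set, $\alpha_i-\beta_i$ is constant, so $f_0$ is $\nu$-strongly convex there. Together with Lemma 5.1, this gives existence, uniqueness and local minimality. It also gives the Lipschitz bound for Problem I.

For Problem II, write $f_0=g+h$ with $h=-\sum_i(\alpha_i-\beta_i)_+^2$. The function $g$ is $\nu$-strongly convex, and its gradient has an absolute Lipschitz constant $L_1$. Let $x^\perp$ be the component of $x$ orthogonal to $\ker A$. Then $h$ depends only on $x^\perp$, and two perturbed solutions satisfy $\|\Delta x^\perp\|\le J\|\Delta q\|$.

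Since $\Delta\nabla g-\Delta p$ is orthogonal to $\ker A$, strong convexity and cocoercivity give

$$\frac\nu2\|\Delta x\|^2+\frac{\|\Delta\nabla g\|^2}{2L_1}\le(\Delta\nabla g)^T\Delta x\le\|\Delta p\|\|\Delta x\|+J\|\Delta q\|\|\Delta\nabla g\| .$$

Hence $\|\Delta x\|=O(d^6)\|\Delta w\|$ and $\|\Delta\nabla g\|=O(d^3)\|\Delta w\|$. Finally,

$$\|\Delta\lambda\|\le J\big(\|\Delta p\|+\|\Delta\nabla g\|+\|\Delta\nabla h\|\big)=O(d^6)\|\Delta w\| . \qquad\square$$

**Proof of Theorem 5.1** We first construct increasing subspaces $\mathcal X_k$ of variables and $\mathcal Y_k$ of multipliers, such that an evaluation at level $k$ reveals only level $k+1$.

In Problem I, let $\mathcal X_k$ be spanned by the coordinates $t,y_1,\dots,y_k$. By (H3), near any point of $\mathcal X_k$ the function $f-\frac\nu2\|x\|^2$ depends only on the component in $\mathcal X_{k+1}$. Put $T=N-1$.

In Problem II, enumerate lexicographically the pairs $(i,j)$ with $1\le i\le N$ and $J\le j\le2J$. For the $k$-th pair, let $\mathcal X_k$ be spanned by $t$, the blocks before $y_i$, and the first $j$ entries of $y_i$. Let $\mathcal Y_k$ be spanned by the multipliers of those earlier blocks and the first $j$ multipliers of block $i$.

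On $\mathcal X_k$, the number $\beta_i$ and all later blocks vanish. So (5.1) and (H3) give $\nabla f(x)\in\mathcal X_k$. Also $A\mathcal X_k\subset\mathcal Y_k$ and $A^T\mathcal Y_k\subset\mathcal X_{k+1}$. Put $T=(N-1)(J+1)$.

In both problems $y_N=0$ on $\mathcal X_T$. We now use the standard resisting oracle argument [3, 8, 9].

Append $T$ variables $x'$ and add $\frac\nu2\|x'\|^2$ to $f$. In Problem II, append also the constraints $x'=0$. Then apply orthogonal transformations to the variables and to the constraints. These operations preserve the conclusion of Lemma 5.2.

The transformations are fixed gradually as the method runs. Before query $k$, they are defined on $\mathcal X_k$, on $\mathcal Y_k$, and on the first $k-1$ appended coordinates of each space. For $k=1$ this fixes the starting data.

Given the query, choose the images of the $k$-th appended coordinates so that the query lies in the ranges defined so far. Then extend the transformations isometrically to $\mathcal X_{k+1}$ and $\mathcal Y_{k+1}$. The properties above show that the answer is now determined, whatever choices are made later. In Problem I, even the restriction of the objective to a neighborhood of the query is determined.

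Suppose that the method stops after fewer than $T$ evaluations. Treat its output as one more query. In the original coordinates this output has $y_N=0$, so by Lemma 5.1 it is not a $(1/8)$-KKT point.

Finally, take the largest $d$ for which the bound $O(d^6)$ on the condition number does not exceed $\kappa$, and rescale to the prescribed $L$ and $R$. Then $d$ is of order $\kappa^{1/6}$. The number $T$ is of order $d^4$ in Problem I and of order $d^7$ in Problem II. □

## 6. Discussion

Under Assumption A, reducing the KKT residual from $R/2$ to $R/8$ has deterministic worst-case complexity $\kappa^{2/3}$ in Jacobian evaluations and $\kappa^{7/6}$ in Lagrangian evaluations, up to a factor $\log^3\kappa$.

The paper [7] ends with two concerns: the size of its linear systems and its use of strict complementarity. With Lagrangian evaluations, our method solves no linear system and stores a fixed number of vectors. Neither version needs strict complementarity. Our rate is linear, however, so we do not settle whether the BFGS method of [7] converges superlinearly without that condition.

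The results have further limitations. The method needs $L$, $\mu$ and $R$, and its numerical constants were chosen for ease of proof. The lower bounds concern deterministic methods in high dimension. Local minimality is essential in Lemma 2.1, so the upper bounds do not cover KKT points that are saddle points on the feasible set. We leave the optimal exponent for such points open.
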